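# Polynomial Approximations for Continuous Linear Programs without Slater Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampou and Kuhn proved that, under Slater-type conditions, polynomial decision rules yield convergent upper and lower bounds for continuous linear programs with constant matrices and polynomial data. For this class we remove the Slater conditions, keeping only Grinold's algebraic conditions for strong duality, and we determine the worst-case rate of convergence. The upper bounds converge to the optimal value if and only if at least one polynomial policy is feasible, which can be decided in polynomial time for rational data. The error at degree $\theta$ is then $\mathcal O(\theta^{-2})$, and this order cannot be improved. The same holds for the dual. A penalized variant of the scheme gives semidefinite programming bounds with gap $\mathcal O(\theta^{-2})$ under Grinold's conditions even when no polynomial policy is feasible. The variant keeps this rate for piecewise polynomial data if the decision rules have the same breakpoints as the data.

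**Key words.** Continuous linear programming, polynomial decision rules, convergence rates, facial reduction

## 1 Introduction

We study continuous linear programs of the form

$$
\begin{array}{lll}
\text{CLP:} & \text{minimize} & \displaystyle\int_0^1 c(t)^\top x(t)\,\mathrm dt\\[2mm]
& \text{subject to} & \displaystyle Gx(t)+\int_0^t Hx(r)\,\mathrm dr\ge b(t),\quad x(t)\ge 0\quad\text{a.e.},
\end{array}
$$

where the policy $x$ is bounded and measurable. These problems go back to Bellman [3]. Bampou and Kuhn [2] proposed restricting CLP and its dual to polynomial policies of degree at most $\theta$. For polynomial $b$ and $c$, both restrictions are semidefinite programs. Their main convergence result [2, Theorems 4.4 and 4.5, Corollary 4.6] states that both optimal values tend to that of CLP as $\theta\to\infty$. It assumes a strict version of the algebraic conditions of Grinold [6], which forces both problems to be strictly feasible. It gives no rate.

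Ahmadi and El Khadir [1, Theorem 4] extended the primal result to time-varying semidefinite programs, again under strict feasibility and without a rate. They also constructed dual bounds that converge under a boundedness assumption alone. Shindin and Weiss [13] dispensed with Slater conditions in the duality theory of a class of measure-valued continuous linear programs. Rates are known for other polynomial schemes in optimal control, such as approximations of the value function [9, 12] and collocation under smoothness assumptions on the solution [7]. We know of no earlier convergence theorem for polynomial policies in CLP without strict feasibility.

Strict feasibility excludes every balance equation and every capacity that drops to zero at some instant. The assumption cannot simply be deleted from the theorem of [2].

**Example 1.1.** For $a\ge0$ and any polynomial cost rate, consider the constraints

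$$
x_1(t)=1+\int_0^t x_1(r)\,\mathrm dr+a\,x_2(t),\qquad x_2(t)\le \left(t-\tfrac12\right)^2,\qquad x(t)\ge0 ,
$$

with the equation written as two inequalities. Grinold's conditions hold, but no policy is strictly feasible. If $a=0$, then $x_1(t)=\exp(t)$, and no polynomial policy is feasible. If $a>0$, Theorem 4.10 shows that polynomial policies approach the optimal value with error $\mathcal O(\theta^{-2})$.

Assume that $G$ and $H$ are constant, that $b$ and $c$ are polynomial, and that Grinold's conditions (C2) and (C3) of Section 2 hold. Our contributions are as follows.

- We show that the upper bounds of [2] converge to the optimal value if and only if some polynomial policy is feasible. This is equivalent to the solvability of an explicit finite system of linear equations. The same holds for the lower bounds and dual policies.

- We show that whenever these bounds converge to the optimal value, their error is $\mathcal O(\theta^{-2})$, with a constant that depends on the instance. Optimal policies need only be bounded and measurable. The order is sharp, even under the Slater conditions of [2].

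- We give a penalized scheme, with twice as many policy variables, whose upper and lower bounds always differ by $\mathcal O(\theta^{-2})$. Its solutions convert explicitly into feasible policies, which need not be polynomial. This result extends to piecewise polynomial data and decision rules with matching breakpoints.

As in [2], we smooth an optimal policy and then mix it with a reference policy. Here, however, the reference policy has slacks that vanish at certain times, and the smoothing error must vanish there to the same order. We use facial reduction [4], the Riesz interpolation property of rational functions [11] (see [8] for polynomial versions), Jackson operators [5], and the standard idea of an exact penalty. The new steps are the construction of an analytic policy that dominates all feasible policies (Proposition 4.4) and the corrections at its zeros (Proposition 4.9).

Section 2 states the assumptions and the algebraic criterion, and Section 3 introduces the approximations. Section 4 proves the convergence theorems. Section 5 treats piecewise polynomial data, and Section 6 gives examples concerning the rate and the assumptions.

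**Notation.** We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, $A_j$ for the $j$th column of $A$, $\mathrm{pos}(A)=\{Av:v\ge0\}$, and $e$ for the vector of ones. Functions are defined on $[0,1]$, and *analytic* means real analytic on a neighborhood of $[0,1]$. We set $Vf(t)=\int_0^tf(r)\,\mathrm dr$. Scalar operators act componentwise, and inequalities between functions hold componentwise and almost everywhere. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. Constants may change from line to line. They never depend on $t$, on $\theta$, or on the small parameters $\varepsilon,\delta,\eta$.

## 2 Formal Problem Statement

The dual of CLP is the following problem over bounded measurable policies $y$.

$$
\begin{array}{lll}
\text{CLP}^*\text{:} & \text{maximize} & \displaystyle\int_0^1 b(t)^\top y(t)\,\mathrm dt\\[2mm]
& \text{subject to} & \displaystyle G^\top y(t)+\int_t^1 H^\top y(r)\,\mathrm dr\le c(t),\quad y(t)\ge 0\quad\text{a.e.}
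\end{array}
$$

We keep the labels of [2] for the assumptions.

- **(C1')** $G,H\in\mathbb R^{m\times n}$, and $b$ and $c$ are polynomials of degree at most $d$.
- **(C2)** $b(t)\in\mathrm{pos}(G,-I)$ a.e., and $\mathrm{pos}(-H)\subseteq\mathrm{pos}(G,-I)$.
- **(C3)** $c(t)\in\mathrm{pos}(G^\top,I)$ a.e., and $\mathrm{pos}(-H^\top)\subseteq\mathrm{pos}(G^\top,I)$.

The convergence theorems of [2] need stronger conditions, (C2') and (C3'). These require in addition that balls of a fixed positive radius around $b(t)$ and $c(t)$ lie in the respective cones.

**Theorem 2.1** (Grinold [6]; see [2, Theorems 2.1, 3.5 and 3.6]). *If $G$ and $H$ are constant, $b$ and $c$ are bounded and measurable, and (C2) and (C3) hold, then $\mathrm{CLP}$ and $\mathrm{CLP}^*$ have bounded optimal solutions, and $\min\mathrm{CLP}=\max\mathrm{CLP}^*$.*

For the rest of this section assume (C1') and (C2). Set $\hat A=(G,-I)$, $\hat B=(H,0)$ and $K=\mathrm{pos}(\hat A)$. With slack variables $s$ and $w=(x,s)$, the constraints of CLP become

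$$
\hat Aw+\hat BVw=b,\qquad w\ge0. \tag{2.1}
$$

Call a face of $K$ *invariant* if it contains $b(t)$ for all $t\in[0,1]$ and contains $-\hat B_j$ whenever it contains $\hat A_j$. By (C2), the cone $K$ is invariant. Intersections of invariant faces are invariant, so there is a smallest invariant face $F$. Put $S=\{j:\hat A_j\in F\}$, and let $A$ and $B$ consist of the columns of $\hat A$ and $\hat B$ indexed by $S$. Then $F=\mathrm{pos}(A)$, and $-B_j\in F$ for all $j\in S$.

**Lemma 2.2.** *Every bounded solution of (2.1) satisfies $w_j=0$ for $j\notin S$.*

*Proof.* Choose a vector $y$ such that $y^\top r\ge0$ on $K$, with equality exactly on $F$. Then $y^\top\hat A_j>0$ for $j\notin S$. Multiplying (2.1) by $y^\top$ shows that $g=\sum_{j\notin S}(y^\top\hat A_j)w_j$ satisfies

$$
0\le g=-\sum_{j\notin S}(y^\top\hat B_j)Vw_j\le C\,Vg .
$$

Gronwall's inequality gives $g=0$. □

We may therefore identify the feasible policies of CLP with the bounded solutions of

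$$
Aw+BVw=b,\qquad w\ge0, \tag{2.2}
$$

which we also call *feasible*. Our convergence criterion ignores the sign constraints.

- **(E)** The equation $Aw+BVw=b$ has a polynomial solution $w$, not necessarily nonnegative.

**Proposition 2.3.** *Assume (C1') and (C2).*

*(i) Condition (C2') implies (E).*

*(ii) If (E) holds, it holds with a polynomial of degree at most $d+m$.*

*(iii) For rational data, (E) can be decided in polynomial time.*

*Proof.* (i) Under (C2') we have $F=K$, and $w=(0,-b)$ is a solution.

(ii) For $w=\sum_iv_it^i/i!$ the equation reads $Av_i+Bv_{i-1}=b^{(i)}(0)$ for $i\ge0$, where $v_{-1}=0$. Define subspaces of $\mathbb R^m$ by $U_0=\{0\}$ and $U_{l+1}=\{-Av:Bv\in U_l\}$. They increase with $l$ and are constant from $l=m$ on. For a polynomial solution, backward induction on $i$ gives $Bv_d\in U_m$. Keep $v_0,\dots,v_d$. For $l=1,\dots,m$, choose a new $v_{d+l}$ with $Av_{d+l}=-Bv_{d+l-1}$ and $Bv_{d+l}\in U_{m-l}$. All later coefficients can be set to zero.

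(iii) A face of $K$ contains all $b(t)$ if and only if it contains $\bar b=\int_0^1b(t)\,\mathrm dt$. Start from $S_0=\emptyset$. Let $F_l$ be the smallest face containing $r_l=\bar b-\sum_{i\in S_l}\hat B_i$, and put $S_{l+1}=\{j:\hat A_j\in F_l\}$. By induction, the faces $F_l$ increase and lie in $F$. After at most $n+m+1$ steps we have $S_{l+1}=S_l$. Then $F_l$ is invariant, so $S_l=S$. Finally, $j\in S_{l+1}$ holds if and only if $r_l-\lambda\hat A_j\in K$ for some $\lambda>0$, which a linear program can test. Once $S$ is known, (ii) reduces (E) to a linear system of polynomial size. □

## 3 Polynomial Decision Rules

For any continuous linear program, a subscript $\theta$ denotes its restriction to polynomial policies of degree at most $\theta$. Infeasible minimization problems have value $+\infty$, and infeasible maximization problems have value $-\infty$. Under (C1'), Nesterov's description of nonnegative polynomials [10] turns these restrictions into semidefinite programs of size polynomial in $m,n,d$ and $\theta$; see [2, Section 3].

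### 3.1 Upper Bound Approximation

The upper bound of [2] is $\inf\mathrm{CLP}_\theta$. Since it can be infinite for all $\theta$, we also consider a penalized problem. By (C2) there is an entrywise nonnegative matrix $P_0\in\mathbb R^{n\times n}$ with $GP_0+H\ge0$, which can be found by linear programming. Fix $\mu\ge\|c\|_\infty\exp\|P_0\|$ and define

$$
\begin{array}{lll}
\text{PCLP:} & \text{minimize} & \displaystyle\int_0^1 \big(c(t)^\top x(t)+\mu\,e^\top q(t)\big)\,\mathrm dt\\[2mm]
& \text{subject to} & G(x+q)+HVx\ge b,\quad x\ge0,\quad q\ge0 .
\end{array}
$$

**Proposition 3.1.** *Let $G,H$ be constant, let $b,c$ be bounded and measurable, and assume (C2).*

*(i) If $(x,q)$ is feasible in PCLP, then*

$$
\tilde x(t)=x(t)+q(t)+\int_0^tP_0\exp\big((t-r)P_0\big)q(r)\,\mathrm dr \tag{3.1}
$$

*is feasible in CLP, and its cost is at most that of $(x,q)$. Consequently $\inf\mathrm{PCLP}=\inf\mathrm{CLP}$.*

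*(ii) If (C1') holds, then PCLP, viewed as an instance of CLP, satisfies (C1'), (C2) and (E).*

*Proof.* (i) The function $z=\tilde x-x=\sum_{l\ge0}P_0^lV^lq$ is nonnegative and solves $z=q+P_0Vz$. Hence

$$
Gz+HVz=Gq+(GP_0+H)Vz\ge Gq,
$$

which proves feasibility. Since $\|V^lq\|_1\le\|q\|_1/l!$, we also have $\int_0^1 c^\top z\le\mu\|q\|_1\le\mu\int_0^1 e^\top q$. Conversely, if $x$ is feasible in CLP, then $(x,0)$ is feasible in PCLP with the same cost.

(ii) The matrices in (2.1) become $(G,G,-I)$ and $(H,0,0)$. The cone $K$ is unchanged, so (C2) holds. The coefficients of $b$ lie in the span of those columns of $(G,-I)$ that belong to the smallest invariant face. Each such column is attached to a component of $q$ or of $s$, and these components have no integral term. They therefore provide a polynomial solution of the equation in (E). □

### 3.2 Lower Bound Approximation

Reversing time and negating the objective turns $\mathrm{CLP}^*$ into an instance of CLP with matrices $-G^\top$ and $-H^\top$, right hand side $-c(1-t)$ and cost rate $-b(1-t)$. This transformation preserves degrees and interchanges (C2) and (C3). We write $(\mathrm E^*)$ for condition (E) of the transformed instance.

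Penalizing this instance and transforming back gives

$$
\begin{array}{lll}
\text{PCLP}^*\text{:} & \text{maximize} & \displaystyle\int_0^1 \big(b(t)^\top y(t)-\mu^*e^\top q(t)\big)\,\mathrm dt\\[2mm]
& \text{subject to} & \displaystyle G^\top\big(y(t)+q(t)\big)+\int_t^1H^\top y(r)\,\mathrm dr\le c(t),\quad y(t),q(t)\ge0\quad\text{a.e.}
\end{array}
$$

Here $\mu^*\ge\|b\|_\infty\exp\|P_0^*\|$, where $P_0^*\ge0$ satisfies $G^\top P_0^*+H^\top\le0$. Note that $\mathrm{PCLP}^*$ is the penalized dual, not the dual of PCLP. Under (C1'), (C2) and (C3), Theorem 2.1 and Proposition 3.1 yield

$$
\sup\mathrm{CLP}^*_\theta\le\sup\mathrm{PCLP}^*_\theta\le\min\mathrm{CLP}\le\inf\mathrm{PCLP}_\theta\le\inf\mathrm{CLP}_\theta .
$$

## 4 Convergence

Throughout this section we assume (C1') and (C2) and work with (2.2). If $S$ is empty, then zero is the only feasible policy and there is nothing to approximate. So let $N=|S|\ge1$.

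Since $-B_j\in\mathrm{pos}(A)$ for all $j$, there is a nonnegative matrix $P\in\mathbb R^{N\times N}$ with $B=-AP$. Define

$$
R=(I-PV)^{-1}=\sum_{l\ge0}P^lV^l,\qquad Rf(t)=f(t)+\int_0^tP\exp\big((t-r)P\big)f(r)\,\mathrm dr .
$$

The operator $R$ preserves nonnegativity and analyticity, and

$$
A+BV=A(I-PV),\qquad (A+BV)R=A. \tag{4.1}
$$

**Lemma 4.1.** *If $f\ge0$ is bounded and $PVf\le C_0f$, then $Rf\le Cf$, where $C$ depends only on $P$ and $C_0$.*

*Proof.* Let $l>N$. If an entry of $P^l$ is positive, then the same entry of some $P^i$ with $1\le i\le N$ is positive, because a walk in the directed graph of $P$ can be shortened. Hence $P^l\le C\|P\|^l\sum_{i=1}^NP^i$ entrywise, with $C$ independent of $l$. For $1\le i\le N$ the function $V^if$ is nondecreasing, so $V^lf\le V^if/(l-N)!$. Summing over $l$ gives $Rf\le C\sum_{i=0}^N(PV)^if$, and $(PV)^if\le C_0^if$. □

### 4.1 A Dominating Policy

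We first construct a substitute for a strictly feasible policy. The next lemma rests on the classical interpolation argument for rational functions; compare [8, 11].

**Lemma 4.2.** *Let $W$ be a constant matrix and let $f$ be analytic. If $Wv\le f(t)$ is solvable for every $t\in[0,1]$, then there is an analytic $v$ with $Wv(t)\le f(t)$ on $[0,1]$.*

*Proof.* We claim that if finitely many scalar analytic functions satisfy $\ell_i\le u_j$ for all $i,j$, then some analytic $g$ satisfies $\ell_i\le g\le u_j$ for all $i,j$.

For two lower and two upper bounds, put $D=u_1+u_2-\ell_1-\ell_2\ge0$. If $D\equiv0$, all four functions coincide. Otherwise $g=(u_1u_2-\ell_1\ell_2)/D$ satisfies

$$
g-\ell_i=\frac{(u_1-\ell_i)(u_2-\ell_i)}{D}\ge0,\qquad u_j-g=\frac{(u_j-\ell_1)(u_j-\ell_2)}{D}\ge0 .
$$

Thus $g$ is meromorphic and bounded on $[0,1]$, hence analytic. The claim follows by induction, first on the number of upper bounds and then on the number of lower bounds. If one family is empty, a constant will do.

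Now use induction on the number of unknowns. Fourier–Motzkin elimination of the last unknown gives a pointwise solvable system of the same form, which has an analytic solution. Substituting this solution leaves compatible analytic lower and upper bounds on the last unknown, and the claim applies. □

Write $F=\{r:y^\top r\ge0\ \forall y\in Y\}$ with $Y$ finite, and set $Y_j=\{y\in Y:y^\top A_j>0\}$. For $r\in F$ define $h(r)\in\mathbb R^N$ by

$$
h_j(r)=\max\{\lambda\in[0,1]:r-\lambda A_j\in F\}=\min\Big\{1,\ \min_{y\in Y_j}\frac{y^\top r}{y^\top A_j}\Big\}.
$$

The first expression shows that

$$
w\lesssim h(Aw)\qquad\text{for every bounded function } w\ge0. \tag{4.2}
$$

For $y\in Y$ we have $y^\top b\ge0$ and $-y^\top B\ge0$. The second expression therefore shows that, for bounded $w,w'\ge0$ and any scalar function $\chi\ge0$,

$$
Vw\lesssim Vw'+\chi e\quad\Longrightarrow\quad h(b-BVw)\lesssim h(b-BVw')+\chi e. \tag{4.3}
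$$

**Lemma 4.3.** *For every analytic $r:[0,1]\to F$ there is an analytic $q\ge0$ with $Aq=r$ and $q\asymp h(r)$.*

*Proof.* If $y^\top r\equiv0$ for some $y\in Y_j$, put $g_j=0$. Otherwise put

$$
g_j=\Big(1+\sum_{y\in Y_j}\frac{y^\top A_j}{y^\top r}\Big)^{-1}.
$$

This function is meromorphic and bounded on $[0,1]$, hence analytic. In both cases $h_j(r)/(1+|Y|)\le g_j\le h_j(r)$. Thus $r-Ag/N=\frac1N\sum_j(r-g_jA_j)$ takes values in $F$. By Lemma 4.2 it equals $Aq'$ for an analytic $q'\ge0$. Set $q=q'+g/N$. Then $Aq=r$ and $h(r)\lesssim q$, and the reverse bound is (4.2). □

**Proposition 4.4 (Dominating Policy).** *There is an analytic feasible $\omega$ such that*

*(i) $PV\omega\lesssim\omega$;*

*(ii) no component of $\omega$ vanishes identically;*

*(iii) every feasible $w$ satisfies $w\lesssim\omega$, with a constant depending on $w$.*

*Proof.* Set $w^0=0$. Given an analytic $w^l\ge0$, Lemma 4.3 provides an analytic $w^{l+1}\ge0$ with

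$$
Aw^{l+1}=b-BVw^l,\qquad w^{l+1}\asymp h(b-BVw^l).
$$

By (4.3) and induction, $w^l\lesssim w^{l+1}$. Once a component is not identically zero, it has finitely many zeros in $[0,1]$, and its order of vanishing at each point is nonincreasing in $l$. Hence $w^{L+1}\asymp w^L$ for some $L\ge1$.

The nonnegative function $w^1+PVw^L$ is mapped by $A$ to $b-BVw^L$. By (4.2), we get $PVw^L\lesssim w^{L+1}\lesssim w^L$. Define

$$
\omega=\frac1L\Big(\sum_{l=1}^Lw^l+RPVw^L\Big).
$$

Telescoping gives $(A+BV)\sum_{l=1}^Lw^l=Lb+BVw^L$, while (4.1) gives $(A+BV)RPVw^L=-BVw^L$. Thus $\omega$ is feasible. Lemma 4.1 shows that $\omega\asymp w^L$. This proves (i) and, by (4.3),

$$
h(A\omega)=h(b-BV\omega)\lesssim\omega. \tag{4.4}
$$

For (ii), let $S'=\{j\in S:\omega_j\not\equiv0\}$. Choose $t_*\in(0,1)$ with $\omega_j(t_*)>0$ for all $j\in S'$, and let $F'$ be the smallest face of $F$ containing $A\omega(t_*)$. It contains $A_j$ for all $j\in S'$. Hence, for every $t$, it contains

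$$
A\omega(t)=b(t)+\sum_{j\in S'}V\omega_j(t)\,(-B_j).
$$

All summands lie in $F$, so they lie in the face $F'$. Thus $F'$ contains every $b(t)$ and every $-B_j$ with $j\in S'$. If $A_j\in F'$, then $h_j(A\omega(t_*))>0$, because $A\omega(t_*)$ is in the relative interior of $F'$. By (4.4) and continuity, $j\in S'$. So $F'$ is invariant, which forces $F'=F$ and $S'=S$.

For (iii), let $w$ be feasible. We claim that $w\lesssim\omega+t^le$ for each integer $l\ge0$. For $l=0$ this is boundedness. If it holds for $l$, then $Vw\lesssim V\omega+t^{l+1}e$, and (4.2)–(4.4) give

$$
w\lesssim h(b-BVw)\lesssim\omega+t^{l+1}e .
$$

By (ii), we have $t^{l+1}e\lesssim V\omega$ for large $l$. Hence $Vw\lesssim V\omega$, and one more application of (4.2)–(4.4) gives $w\lesssim\omega$. □

Fix such an $\omega$, and an integer $M\ge1$ that bounds the multiplicities of all zeros of its components in $[0,1]$. Let $Z$ be the finite set of points of $(0,1]$ at which some component vanishes. Define

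$$
\rho_0(t)=t,\qquad\rho_1(t)=1-t,\qquad\rho_a(t)=(t-a)^2\quad\text{for }0<a<1 .
$$

Interior zeros of a nonnegative analytic function have even multiplicity. Thus $\omega_j(a)=0$ implies $\omega_j=\rho_a^kg$ with $1\le k\le M$, $g$ analytic and $g(a)>0$.

### 4.2 Smoothing Operators

All our kernels are built from a classical Chebyshev-type approximation of a simple fraction.

**Lemma 4.5.** *For $\eta\in(0,1]$ there is a polynomial $p_\eta$ of degree at most $\eta^{-1/2}$ such that*

$$
\frac{\eta}{s+\eta}\le p_\eta(s)\le\min\Big\{1,\frac{2\eta}{s+\eta}\Big\}\qquad\forall s\in[0,1].
$$

*Proof.* Let $T_\nu$ be the Chebyshev polynomial of degree $\nu=\lceil\eta^{-1/2}\rceil$, and set

$$
g(s)=\frac{1-T_\nu(1-2s)}{T_\nu(1+2\eta)-1},\qquad p_\eta(s)=\frac{\eta\,(1+g(s))}{s+\eta}.
$$

Since $g(-\eta)=-1$, the function $p_\eta$ is a polynomial of degree $\nu-1$. On $[0,1]$ we have $0\le1-T_\nu(1-2s)\le\min\{2,2\nu^2s\}$, while $T_\nu(1+2\eta)-1\ge2\nu^2\eta$. Hence $0\le g(s)\le\min\{1,s/\eta\}$. □

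For $\varepsilon\in(0,1]$, let $\beta$ be a random variable on $[-\pi,\pi]$ with density proportional to $p_\varepsilon(\sin^2(\beta/2))^{M+2}$. This density is an even trigonometric polynomial comparable to $\varepsilon^{-1/2}(1+\beta^2/\varepsilon)^{-M-2}$. Hence

$$
\mathbb E\,\beta^{2l}\le C\varepsilon^l\qquad\text{for }0\le l\le M+1. \tag{4.5}
$$

With $\tau(\alpha)=\sin^2(\alpha/2)$, define the Jackson-type operator

$$
\mathcal Jf(\tau(\alpha))=\mathbb E\,f(\tau(\alpha+\beta)).
$$

It preserves nonnegativity and constants. It maps bounded functions to polynomials of degree $\mathcal O(\varepsilon^{-1/2})$, because the right hand side is an even trigonometric polynomial in $\alpha$.

**Lemma 4.6.** *The operator $\mathcal J$ has the following properties.*

*(i) If $|f|\le t^k$ with $0\le k\le M$, then $|(V\mathcal J-\mathcal JV)f|\le C\varepsilon(t+\varepsilon)^k$.*

*(ii) For each fixed polynomial $p$ and all bounded $f$, we have $\big|\int_0^1p\,(\mathcal Jf-f)\big|\le C\varepsilon\|f\|_\infty$.*

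*(iii) For each fixed analytic $f$, we have $|\mathcal Jf-f|\le C\varepsilon$. If $f=\rho_a^kg$ with $g$ analytic and $1\le k\le M$, then $|\mathcal Jf-f|\le C\varepsilon(\rho_a+\varepsilon)^{k-1}$.*

*Proof.* (i) Let $\Phi=Vf$ and $t=\tau(\alpha)$ with $\alpha\in[0,\pi]$. Since $\tau'=\frac12\sin$,

$$
\begin{aligned}
V\mathcal Jf(t)&=\tfrac12\,\mathbb E\int_\beta^{\alpha+\beta}f(\tau(\gamma))\sin(\gamma-\beta)\,\mathrm d\gamma\\
&=\mathbb E\Big[\cos\beta\,\big(\Phi(\tau(\alpha+\beta))-\Phi(\tau(\beta))\big)-\tfrac12\sin\beta\int_\beta^{\alpha+\beta}f(\tau(\gamma))\cos\gamma\,\mathrm d\gamma\Big].
\end{aligned}
$$

Split the last integral as $\int_0^\alpha+\int_\alpha^{\alpha+\beta}-\int_0^\beta$. The first part contributes nothing, since $\mathbb E\sin\beta=0$. Therefore $(V\mathcal J-\mathcal JV)f(t)$ equals

$$
\mathbb E\Big[(\cos\beta-1)\Phi(\tau(\alpha+\beta))-\cos\beta\;\Phi(\tau(\beta))-\tfrac12\sin\beta\Big(\int_\alpha^{\alpha+\beta}-\int_0^\beta\Big)f(\tau(\gamma))\cos\gamma\,\mathrm d\gamma\Big].
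$$

We have $|\Phi(s)|\le s^{k+1}$ and $\tau(\beta)\le\beta^2$. Moreover, $\tau(\gamma)\le C(t+\beta^2)$ whenever $|\gamma|\le\alpha+|\beta|$. Each term is thus at most $C\beta^2(t+\beta^2)^k$ in absolute value, and (4.5) proves (i).

(ii) Integration by parts and (i) with $k=0$ give

$$
\int_0^1p\,(\mathcal Jf-f)=p(1)(\mathcal J\Phi-\Phi)(1)-\int_0^1p'\,(\mathcal J\Phi-\Phi)+\mathcal O(\varepsilon\|f\|_\infty).
$$

Here $|(\mathcal J\Phi-\Phi)(1)|\le\|f\|_\infty\,\mathbb E\sin^2(\beta/2)\le C\varepsilon\|f\|_\infty$. The claim follows by induction on the degree of $p$.

(iii) Apply Taylor's formula of order two to $f\circ\tau$ and use $\mathbb E\beta=0$. This gives the first bound. For the second, write $\rho_a\circ\tau=\ell^2$, where $\ell(\alpha)$ is $\sin(\alpha/2)$, $\cos(\alpha/2)$ or $\tau(\alpha)-a$. Then $\ell$ is Lipschitz and $|(f\circ\tau)''|\le C\ell^{2k-2}$. The Taylor remainder is therefore at most $C\beta^2(\rho_a(t)+\beta^2)^{k-1}$, and (4.5) applies. □

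The second operator is a random delay. For $\delta\in(0,1]$, let $X$ be a random variable on $[0,1]$ with density $\kappa(s)$ proportional to $s^{M-1}p_\delta(s)^{2M+1}$. Then

$$
\kappa(s)\asymp\delta^{-1}(s/\delta)^{M-1}(1+s/\delta)^{-2M-1},
$$

and consequently

$$
\mathbb EX^l\le C\delta^l\ \ (0\le l\le M),\qquad\mathbb P(X\le t)\le C\min\{1,t/\delta\}^M,\qquad\mathbb P(X\ge\delta/2)\ge C^{-1}. \tag{4.6}
$$

Define

$$
\mathcal Df(t)=\int_0^t\kappa(s)f(t-s)\,\mathrm ds .
$$

This operator preserves nonnegativity and does not increase the supremum norm. It maps polynomials to polynomials and raises their degree by $\mathcal O(\delta^{-1/2})$. Being a convolution, it commutes with $V$, and hence with $R$.

**Lemma 4.7.** *The operator $\mathcal D$ has the following properties.*

*(i) For each fixed polynomial $p$ and all bounded $f$, we have $\big|\int_0^1p\,(\mathcal Df-f)\big|\le C\delta\|f\|_\infty$.*

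*(ii) For each fixed analytic $f\ge0$, we have $\mathcal Df\le f+C\delta$. If moreover $f=\rho_a^kg$ with $g$ analytic and $1\le k\le M$, then*

$$
\mathcal Df\le f+C\delta(\rho_a+\delta)^{k-1},\qquad\mathcal D\big[(\rho_a+\delta)^{k-1}\big]\le C(\rho_a+\delta)^{k-1}.
$$

*(iii) Let $f=t^kg$ with $g$ analytic, $g(0)>0$ and $1\le k\le M$. There are $\sigma>0$ and $\bar t>0$, independent of $\delta$, such that*

$$
\mathcal D\big[f+\sigma\delta(t+\delta)^{k-1}\big]\le f\qquad\text{on }[0,\bar t\,].
$$

*Proof.* (i) This follows from $\int_0^1p\,\mathcal Df=\mathbb E\int_0^{1-X}p(s+X)f(s)\,\mathrm ds$ and (4.6).

(ii) The first bound holds because $f$ is nonnegative and Lipschitz. For the others, use $|f'|\le C\rho_a^{k-1}$, the inequality $\rho_a(t-s)\le\rho_a(t)+2s$ for $0\le s\le t$, and the moment bounds in (4.6).

(iii) Choose $\bar t$ so that $f'(t)\ge C^{-1}t^{k-1}$ on $[0,\bar t\,]$, and extend $f$ by zero to the negative axis. Then $f$ is nondecreasing on $(-\infty,\bar t\,]$. For $t\le\bar t$, restricting the expectation to the event $X\ge\delta/2$ gives

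$$
f(t)-\mathcal Df(t)=\mathbb E\big[f(t)-f(t-X)\big]\ge C^{-1}t^{k-1}\min\{t,\delta\}.
$$

On the other hand, (4.6) gives

$$
\delta\,\mathcal D\big[(t+\delta)^{k-1}\big]\le C\delta(t+\delta)^{k-1}\min\{1,t/\delta\}^k\le Ct^{k-1}\min\{t,\delta\}.
$$

Any sufficiently small $\sigma$ therefore works. □

### 4.3 Polynomial Solutions of the Equality Constraints

Let $U=\ker A$. By (4.1), the solutions of $(A+BV)v=0$ are the functions $Ru$ with $u$ taking values in $U$. The function $Ru$ need not be polynomial when $u$ is. The next lemma repairs this with an error that is small relative to $\omega$.

**Lemma 4.8.** *(i) If (E) holds, there is a feasible polynomial $\omega'$ with $\omega/2\le\omega'\le3\omega/2$.*

*(ii) Let $u_\varepsilon$ be uniformly bounded $U$-valued polynomials of degree $\mathcal O(\varepsilon^{-1/2})$. For all small $\varepsilon$ there is a polynomial $z$ of degree $\mathcal O(\varepsilon^{-1/2})$ with*

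$$
(A+BV)z=0,\qquad-\varepsilon\omega\le z-Ru_\varepsilon\le\varepsilon\omega .
$$

*Proof.* Let $\Delta(\lambda)=\det(I-\lambda P)$, and let $Q(\lambda)$ be the adjugate of $I-\lambda P$, which has degree less than $N$. Near zero we can write $1/\Delta(\lambda)=\sum_l\gamma_l\lambda^l$ with $|\gamma_l|\le C^{l+1}$. For continuous $f$ and $l\ge M$, we have $\|V^lf\|_{C^M}\le\|f\|_\infty/(l-M)!$, where $\|\cdot\|_{C^M}$ is the largest supremum norm of a derivative of order at most $M$. In particular, the following series converges:

$$
R=Q(V)\sum_{l\ge0}\gamma_lV^l .
$$

Moreover, $(A+BV)Q(V)f=\Delta(V)Af=0$ for every $U$-valued $f$.

We claim that for every $U$-valued $f\in C^M$ there is a $U$-valued polynomial $\hat f$, of degree bounded independently of $f$, such that

$$
\big|\big(Q(V)(f-\hat f)\big)_j\big|\le C\|f\|_{C^M}\,\omega_j\qquad\forall j. \tag{4.7}
$$

Let $g$ be the Hermite interpolant that matches the derivatives of $V^Nf$ of orders less than $N+M$ at the points of $Z\cup\{0\}$. It is $U$-valued, and $\|g\|_{C^{N+M}}\le C\|f\|_{C^M}$. Its derivatives of orders less than $N$ vanish at zero, so $g=V^N\hat f$ with $\hat f=g^{(N)}$. For $0\le l<N$, Taylor's formula gives

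$$
|V^l(f-\hat f)(t)|=\big|(V^Nf-g)^{(N-l)}(t)\big|\le C\|f\|_{C^M}\operatorname{dist}(t,Z\cup\{0\})^M .
$$

By the choice of $M$, the last factor is at most $C\omega_j(t)$. This proves (4.7).

(i) Let $\bar w$ be a polynomial solution as in (E). The analytic function $u=(I-PV)(\omega-\bar w)$ takes values in $U$. Thus $\omega-\bar w=Q(V)f_0$, where $f_0=\sum_l\gamma_lV^lu\in C^M$. Choose a $U$-valued polynomial $f_1$ such that $f=f_0-f_1$ is small in $C^M$, and put $\omega'=\bar w+Q(V)(f_1+\hat f)$. This polynomial solves the equation in (2.2), and $\omega-\omega'=Q(V)(f-\hat f)$. The claim follows from (4.7).

(ii) Let $\nu=\lceil\varepsilon^{-1/2}\rceil$ and $f=\sum_{l>\nu}\gamma_lV^lu_\varepsilon$. Then $\|f\|_{C^M}\le\sum_{l>\nu}C^{l+1}/(l-M)!=o(\varepsilon)$. By (4.7), the polynomial

$$
z=Q(V)\Big(\sum_{l\le\nu}\gamma_lV^lu_\varepsilon+\hat f\Big)
$$

has the required properties. □

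### 4.4 Primal and Dual Convergence

**Proposition 4.9.** *Assume (C1'), (C2) and (E), and let $w$ be feasible. For all large $\theta$ there are feasible polynomials $w_\theta$ of degree at most $\theta$ such that, for every fixed vector polynomial $p$,*

$$
\int_0^1p(t)^\top\big(w_\theta(t)-w(t)\big)\,\mathrm dt=\mathcal O(\theta^{-2}).
$$

*Proof.* By Lemma 4.8(i), we may assume that $\omega$ is a polynomial. This replacement preserves Proposition 4.4 as well as the zeros of $\omega$ and their multiplicities.

Let $k_j\in\{0,\dots,M\}$ be the order of vanishing of $\omega_j$ at zero. For $a\in Z$, let $I_a=\{j:\omega_j(a)=0\}$. Since $PV\omega\lesssim\omega$ and every component of $V\omega$ is positive on $(0,1]$, we have

$$
P_{ij}>0\ \Longrightarrow\ k_i\le k_j+1,\qquad\qquad j\in I_a\ \Longrightarrow\ \text{row $j$ of $P$ is zero}. \tag{4.8}
$$

Set $v=w-\omega$ and $u=(I-PV)v$. Then $u$ is bounded and $U$-valued, $v\ge-\omega$, and $|v_j|\le C\omega_j$ by Proposition 4.4(iii). Let $\varepsilon>0$ be small. All neighborhoods below are relative to $[0,1]$ and independent of $\varepsilon$.

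*Step 1: Smoothing.* From $\mathcal Ju=(I-PV)\mathcal Jv+P(V\mathcal J-\mathcal JV)v$ we obtain

$$
R\mathcal Ju=\mathcal Jv+r,\qquad r=PR(V\mathcal J-\mathcal JV)v .
$$

Put $f_j=(t+\varepsilon)^{k_j}$. Since $|v_j|\le Ct^{k_j}$, Lemma 4.6(i) bounds the $j$th component of $(V\mathcal J-\mathcal JV)v$ in absolute value by $C\varepsilon f_j$. By (4.8), we have $PVf\le Cf$ uniformly in $\varepsilon$. Lemma 4.1 and (4.8) now give

$$
|r_j|\le C\varepsilon(t+\varepsilon)^{\max\{k_j-1,0\}}. \tag{4.9}
$$

*Step 2: Correction at time zero.* If $k_j\ge1$, then (4.9) and Lemma 4.6(iii) give

$$
\mathcal J\omega_j+|r_j|\le\omega_j+C_1\varepsilon(t+\varepsilon)^{k_j-1}.
$$

Let $\sigma$ be valid in Lemma 4.7(iii) for all these $\omega_j$. Choose $\delta=\Lambda\varepsilon$ with a constant $\Lambda\ge\max\{1,C_1/\sigma\}$, and put $u'=\mathcal D\mathcal Ju$. This is a uniformly bounded $U$-valued polynomial of degree $\mathcal O(\varepsilon^{-1/2})$. Since $\mathcal D$ commutes with $R$,

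$$
(Ru')_j=\mathcal D(\mathcal Jv_j+r_j)\ge-\mathcal D\big(\mathcal J\omega_j+|r_j|\big).
$$

Lemmas 4.6(iii) and 4.7(ii), (iii) therefore imply

$$
(Ru')_j\ge-\omega_j-C\varepsilon\ \text{ on }[0,1],\qquad(Ru')_j\ge-\omega_j\ \text{ near }0\text{ if }k_j\ge1. \tag{4.10}
$$

*Step 3: Correction at the other zeros.* Let $\rho=\prod_{a\in Z}\rho_a$, with $\rho=1$ if $Z$ is empty. This polynomial takes values in $[0,1]$, and $\rho\asymp\rho_a$ near $a\in Z$.

Fix $a\in Z$ and $j\in I_a$. Near $a$ we have $\omega_j\asymp\rho^k$ for some $1\le k\le M$. By (4.8), we have $u_j=v_j$, so

$$
u_j'\ge-\mathcal D\mathcal J\omega_j,\qquad|u_j'|\le C\,\mathcal D\mathcal J\omega_j. \tag{4.11}
$$

By Lemmas 4.6(iii) and 4.7(ii), at points $t\ne a$ near $a$,

$$
\mathcal D\mathcal J\omega_j\le\omega_j+C\varepsilon(\rho+\varepsilon)^{k-1}\le\omega_j\Big(1+C_2\frac\varepsilon\rho\Big(1+\frac\varepsilon\rho\Big)^{k-1}\Big)\le\omega_j\Big(1+\frac\eta\rho\Big)^M. \tag{4.12}
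$$

Here $C_2\ge1$ is chosen to work for all $a$ and $j$, and $\eta=C_2\varepsilon$. Define the polynomial $\psi=(1-p_\eta\circ\rho)^M$. Lemma 4.5 gives

$$
0\le\psi\le\Big(\frac{\rho}{\rho+\eta}\Big)^M,\qquad0\le1-\psi\le\frac{C\varepsilon}{\rho+\varepsilon}. \tag{4.13}
$$

By (4.11)–(4.13) and continuity, we have near $a$

$$
\psi u_j'\ge-\omega_j,\qquad|u_j'|\le C(\rho+\varepsilon)\qquad\forall j\in I_a. \tag{4.14}
$$

We now damp these components by $\psi$ while staying in $U$. Let $\Pi_a:U\to U$ be the orthogonal projection with kernel $\{\xi\in U:\xi_j=0\ \forall j\in I_a\}$. For $\xi\in U$,

$$
(\Pi_a\xi)_j=\xi_j\quad\forall j\in I_a,\qquad|\Pi_a\xi|\le C\max_{j\in I_a}|\xi_j| .
$$

By Hermite interpolation there is a fixed polynomial $\Pi(t)$, with values in the linear maps $U\to U$, such that $\Pi(t)=\mathcal O(t^M)$ and $\Pi(t)-\Pi_a=\mathcal O(\rho_a(t)^{M+1})$ for all $a\in Z$. Set

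$$
g=(1-\psi)\,\Pi u',\qquad v'=R(u'-g).
$$

The polynomial $g$ is $U$-valued and has degree $\mathcal O(\varepsilon^{-1/2})$. We have $|\Pi u'|\le Ct^M(\rho+\varepsilon)$ on $[0,1]$. Indeed, this follows from (4.14) near each point of $Z$, and $\rho$ is bounded below elsewhere. By (4.13) and Lemma 4.1, applied to the function $t^Me$,

$$
|g|\le C\varepsilon t^M,\qquad|Rg|\le C\varepsilon t^M. \tag{4.15}
$$

*Step 4: A relative lower bound.* We claim that

$$
v'\ge-(1+C_3\varepsilon)\,\omega. \tag{4.16}
$$

By compactness, it suffices to prove this for each component $j$ near each point $a\in[0,1]$. There are three cases.

- If $\omega_j(a)>0$, the claim follows from the first bound in (4.10) and from (4.15).
- If $a=0$ and $k_j\ge1$, it follows from the second bound in (4.10) and from (4.15), since $t^M\le C\omega_j$ near zero.
- If $a\in Z$ and $j\in I_a$, then row $j$ of $P$ is zero, so $v_j'=u_j'-g_j$. Near $a$ we have $(\Pi u')_j=u_j'+\mathcal O(\rho^{M+1})$. Hence (4.13) and (4.14) give
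$$
v_j'=\psi u_j'+\mathcal O(\varepsilon\rho^M)\ge-(1+C\varepsilon)\,\omega_j .
$$

*Step 5: Conclusion.* Apply Lemma 4.8(ii) to $u'-g$, and let $z$ be the resulting polynomial. Define

$$
w'=\omega+\frac{z}{1+(C_3+1)\varepsilon}.
$$

This polynomial has degree at most $C_4\varepsilon^{-1/2}$ and solves $Aw'+BVw'=b$. It is nonnegative by (4.16), because $z\ge v'-\varepsilon\omega$.

By (4.9) and (4.15), we have $v'=\mathcal D\mathcal Jv+\mathcal O(\varepsilon)$ uniformly on $[0,1]$. Therefore

$$
w'-w=(\mathcal D\mathcal Jv-\mathcal Jv)+(\mathcal Jv-v)+\mathcal O(\varepsilon)
$$

uniformly. Lemmas 4.6(ii) and 4.7(i) give $\int_0^1p^\top(w'-w)=\mathcal O(\varepsilon)$ for every fixed polynomial $p$. Take $\varepsilon=(C_4/\theta)^2$ and $w_\theta=w'$. □

**Theorem 4.10 (Primal Convergence).** *If (C1'), (C2) and (C3) hold, the following statements are equivalent:*

*(i) condition (E) holds;*

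*(ii) CLP has a feasible polynomial policy;*

*(iii) $\inf\mathrm{CLP}_\theta\to\min\mathrm{CLP}$ as $\theta\to\infty$;*

*(iv) $\inf\mathrm{CLP}_\theta-\min\mathrm{CLP}=\mathcal O(\theta^{-2})$ as $\theta\to\infty$.*

*Whether or not these statements hold, $\inf\mathrm{PCLP}_\theta-\min\mathrm{CLP}=\mathcal O(\theta^{-2})$.*

*Proof.* By Theorem 2.1, CLP has a bounded optimal policy $x_{\mathrm{opt}}$. The implications (iv) ⇒ (iii) ⇒ (ii) are immediate, and Lemma 2.2 gives (ii) ⇒ (i). For (i) ⇒ (iv), apply Proposition 4.9 to $x_{\mathrm{opt}}$ and its slack, with $p$ equal to the restriction of $(c,0)$ to $S$.

By Proposition 3.1, the pair $(x_{\mathrm{opt}},0)$ is optimal in PCLP, and PCLP satisfies (C1'), (C2) and (E). Proposition 4.9, applied to PCLP, proves the last assertion. □

**Theorem 4.11 (Dual Convergence).** *If (C1'), (C2) and (C3) hold, the following statements are equivalent:*

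*(i) condition $(\mathrm E^*)$ holds;*

*(ii) $\mathrm{CLP}^*$ has a feasible polynomial policy;*

*(iii) $\sup\mathrm{CLP}^*_\theta\to\min\mathrm{CLP}$ as $\theta\to\infty$;*

*(iv) $\min\mathrm{CLP}-\sup\mathrm{CLP}^*_\theta=\mathcal O(\theta^{-2})$ as $\theta\to\infty$.*

*Whether or not these statements hold, $\min\mathrm{CLP}-\sup\mathrm{PCLP}^*_\theta=\mathcal O(\theta^{-2})$.*

*Proof.* Apply Theorem 4.10 to the time-reversed dual of Section 3.2, and use Theorem 2.1. □

Together with Proposition 2.3(i), the two theorems give the following strengthening of [2, Corollary 4.6].

**Corollary 4.12.** *If (C1'), (C2) and (C3) hold, then*

$$
\inf\mathrm{PCLP}_\theta-\sup\mathrm{PCLP}^*_\theta=\mathcal O(\theta^{-2}).
$$

*The gap $\inf\mathrm{CLP}_\theta-\sup\mathrm{CLP}^*_\theta$ is either infinite for all $\theta$ or $\mathcal O(\theta^{-2})$. The second alternative holds under (C2') and (C3').*

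## 5 Piecewise Polynomial Decision Rules

Fix breakpoints $0=t_0<t_1<\dots<t_k=1$. A subscript $k,\theta$ denotes the restriction to policies that are polynomials of degree at most $\theta$ on each interval $T_l=[t_{l-1},t_l)$.

Under (C1') and (C2), breakpoints cannot compensate for a failure of (E), because the first piece of a feasible piecewise polynomial policy would solve the equation in (E). The penalized scheme needs no such condition, and it extends to the following data.

- **(C1'')** $G$ and $H$ are constant, and $b$ and $c$ are polynomials on each $T_l$.

**Theorem 5.1.** *If (C1''), (C2) and (C3) hold, then*

$$
\sup\mathrm{PCLP}^*_{k,\theta}\le\min\mathrm{CLP}\le\inf\mathrm{PCLP}_{k,\theta}.
$$

*For fixed breakpoints, the two bounds differ by $\mathcal O(\theta^{-2})$ as $\theta\to\infty$.*

*Proof.* The inequalities follow from Theorem 2.1 and Proposition 3.1(i). By time reversal, it suffices to prove the rate for the upper bound.

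Let $x$ be optimal in CLP, and put $z_l=Vx(t_{l-1})$. On $T_l$, the policy $x$ is feasible for a continuous linear program that starts at $t_{l-1}$ and has the polynomial right hand side $b-Hz_l$. Since $-Hz_l\in\mathrm{pos}(G,-I)$, this problem satisfies (C1') and (C2) after rescaling time. Propositions 3.1(ii) and 4.9 provide polynomials $x_l,q_l$ of degree at most $\theta$, nonnegative on $T_l$, such that

$$
G\big(x_l(t)+q_l(t)\big)+H\int_{t_{l-1}}^tx_l(r)\,\mathrm dr\ge b(t)-Hz_l\qquad\forall t\in T_l. \tag{5.1}
$$

Moreover, the integrals over $T_l$ of $x_l-x$ and of $q_l$ against any fixed polynomial are $\mathcal O(\theta^{-2})$.

Condition (E) always holds when $H=0$. Lemma 4.8(i), applied on $T_l$ with $H$ replaced by zero, therefore provides a fixed polynomial $f_l$ with $f_l\ge0$ and $Gf_l\ge b$ on $T_l$.

Choose $\gamma=1-C\theta^{-2}\in(0,1)$ such that $\int_{T_l}x_l\ge\gamma\int_{T_l}x$ for all $l$. This is possible for large $\theta$, since the inequality is automatic in components where $\int_{T_l}x$ vanishes. Define $\hat x=\gamma^{l-1}x_l$ on $T_l$. The vector $\xi_l=V\hat x(t_{l-1})-\gamma^{l-1}z_l$ is then nonnegative and $\mathcal O(\theta^{-2})$. On $T_l$, define

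$$
\hat q=\gamma^{l-1}q_l+(1-\gamma^{l-1})f_l+P_0\xi_l\ge0 .
$$

By (5.1), we have on $T_l$

$$
G(\hat x+\hat q)+HV\hat x\ge\gamma^{l-1}b+(1-\gamma^{l-1})Gf_l+(GP_0+H)\xi_l\ge b .
$$

Thus $(\hat x,\hat q)$ is feasible in $\mathrm{PCLP}_{k,\theta}$ for large $\theta$, and its cost is $\min\mathrm{CLP}+\mathcal O(\theta^{-2})$. □

## 6 Examples

### 6.1 Sharpness of the Rate

**Proposition 6.1.** *The problem of minimizing $\int_0^1(1-2t)x(t)\,\mathrm dt$ subject to $0\le x\le1$ satisfies (C1'), (C2') and (C3'). For every $\theta\ge1$,*

$$
\inf\mathrm{PCLP}_\theta-\min\mathrm{CLP}=\inf\mathrm{CLP}_\theta-\min\mathrm{CLP}\ge\frac1{48\,\theta^2}.
$$

*Proof.* Here $G=-1$, $H=0$ and $b=-1$. The cones in (C2) and (C3) are $(-\infty,0]$ and $\mathbb R$, so the conditions hold. Since $P_0=0$, the map (3.1) sends polynomials of degree at most $\theta$ to polynomials of degree at most $\theta$. The two upper bounds therefore coincide.

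The optimal policy is the indicator function of $[\frac12,1]$. A feasible polynomial $x$ of degree at most $\theta$ has excess cost

$$
\int_0^{1/2}2s\,\Big(1-x\big(\tfrac12+s\big)+x\big(\tfrac12-s\big)\Big)\,\mathrm ds,
$$

and the integrand is nonnegative. Bernstein's inequality [5] gives $|x'(t)|\le\theta/(2\sqrt{t(1-t)})\le2\theta$ on $[\frac14,\frac34]$. The excess cost is thus at least

$$
\int_0^{1/(4\theta)}2s(1-4\theta s)\,\mathrm ds=\frac1{48\,\theta^2}. \qquad\square
$$

Time reversal gives the same lower bound for the dual schemes.

### 6.2 The Remaining Assumptions

Without (C2), a feasible polynomial policy does not guarantee convergence. Minimize $-\int_0^1x(t)\,\mathrm dt$ subject to

$$
Vx(t)\le\left(t-\tfrac12\right)^2,\qquad0\le x\le1 .
$$

Conditions (C1') and (C3) hold. Every feasible policy vanishes on $[0,\frac12]$, so zero is the only feasible polynomial. However, $x(t)=\max\{2t-1,0\}$ is feasible and has cost $-\frac14$.

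The equivalence in Theorem 4.10 also fails for time-dependent $G$, as the following variant of [1, Example 1] shows. Keep the same objective and impose

$$
\left(t-\tfrac12\right)x(t)\ge0,\qquad0\le x\le1 .
$$

The inclusions in (C2) and (C3) hold at every $t$. Again zero is the only feasible polynomial, while the optimal value is $-\frac12$.
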